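# LEARNING LINEAR TRANSFORMATIONS OF MARTINGALES

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an algorithm for learning an unknown nonsingular $n\times n$ matrix $A$ from samples of $y=Ax+b$ when the coordinates of $x$ are only *martingale differences*, that is, $E(x_i\mid x_1,\ldots,x_{i-1})=0$. The variance and the shape of each source may depend arbitrarily on the earlier sources. The algorithm uses moments up to a fixed order $d$. It is polynomial in $n$, the inverse accuracy, a bound on the moments of order $2d$, and the inverse of a margin $\Delta$. It finds a basis close to one in which the martingale identities hold up to order $d$.

We then show that this usually determines $A$. For $d\ge5$, after a small random perturbation of the unconstrained moments, with high probability $\Delta$ is at least inverse polynomial and the basis is unique up to signs. The algorithm then recovers the columns of $A$ up to sign, together with the order in which the sources were generated.

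The central step needs no margin and no model. Given the moments up to order $d$ of any isotropic distribution, it describes approximately, in polynomial time, all the directions whose conditional mean given the orthogonal directions vanishes to that order.

## 1. Introduction

Frieze, Jerrum and Kannan [7] showed how to learn $A$ in polynomial time when the sources $x_i$ are 4-way independent and their fourth moments are bounded away from that of a normal variable. They asked whether the independence can be removed. Something must replace it, since uncorrelated sources determine $A$ only up to a rotation.

Much of the later algorithmic work keeps independence and relaxes other hypotheses. It allows Gaussian noise [4], more sources than dimensions and higher cumulants [8], heavy tails [2], or corrupted samples [10]. Simplices can be learned by a reduction to the independent case [3].

Dependent sources have been studied in statistics. Mesters and Zwiernik [12] proved that $A$ is generically identifiable for sign symmetric sources, and for sources each having mean zero given *all* the others. Ribot, Seigal and Zwiernik [13] weakened this to $E(x_i\mid x_j)=0$ for all $i\neq j$, and estimate $A$ by local search on the orthogonal group. One-sided conditions like ours appear in the work of Mesters, Ribot, Seigal and Zwiernik [11] on linear causal models. There the causal variables are observed, so the next variable in the order is one of $n$ candidates. Arbitrary dependence is allowed in [16], which uses several data sets with differently scaled sources.

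Here there is one distribution, an arbitrary mixing matrix, and the condition that no source can be predicted in the mean from the earlier ones. Independent centred sources satisfy this condition. So do the increments of any fair game and the usual models of changing volatility. More generally, suppose each of the latent variables $s_1,\ldots,s_n$ has a linear regression on its predecessors. Then a nonsingular mixture of the $s_i$ has our form, with $x$ the vector of disturbances.

To our knowledge, neither identifiability nor an efficient algorithm was known for this model. It is incomparable with that of [13], since $E(x_1\mid x_2)$ need not vanish. The dependence also carries information: it can reveal the order of the sources, which is undetectable when they are independent.

The standard methods do not apply. In general the last source is not a stationary point of any directional moment, and the Hessians of the moments have no common eigenvectors. We look instead for the *hyperplane* spanned by the earlier sources. A random vector lies within $\delta$ of it with probability about $\delta$, and differentiating along such a vector lowers the degree of the problem. The difficulty is that differentiation can create false solutions. We show that when it creates many, the original polynomial must have a rigid form from which the lost information can be read off.

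We do not know how to remove the margin when finding a whole basis. Also, our exponents grow exponentially with $d$, and we make no claim of practicality.

Section 2 reduces the problem to finding a rotation. Section 3 gives the results and the algorithm, and Section 4 the proofs.

## 2. Using the First Two Moments

Fix $d\ge3$ and let $n\ge2$. The letter $C$ denotes constants depending only on $d$, which may change from line to line. We write $a\lesssim a'$ for $a\le n^Ca'$, and $O^*(a)$ for a quantity of norm $\lesssim a$. Matrices carry the operator norm. We count arithmetic operations, and use singular value decompositions and least squares over a ball as standard subroutines.

A *form* is a homogeneous polynomial of degree at most $d$ on a Euclidean space of dimension at most $n$. Its norm is the Frobenius norm of its symmetric tensor. This norm is invariant under rotations and does not increase under restriction to a subspace. Up to a factor $n^C$, it equals the largest coefficient in any orthonormal coordinates.

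A *system* is a tuple $f=(f_3,\ldots,f_d)$ of forms with $\deg f_k=k$, and $\|f\|^2=\sum\|f_k\|^2$. Operations on systems act on each form separately. The *moment system* of $x$ is given by
$$f_k(\xi)=E(\xi\cdot x)^k.$$

As in [7], the covariance matrix determines $A$ up to a rotation.

**Lemma 1** *Suppose $x$ has mean $0$, covariance $I$ and moment system $f$, and that $Ex_i^{2d}\le M$ for all $i$. Let $0<\delta<1$. From $n^CM^3\delta^{-2}$ samples of $y$ we can compute a vector $\hat b$, a matrix $S$ and a system $\hat f$ such that, with probability at least $0.95$, some orthogonal $R$ satisfies*
$$|A^{-1}(\hat b-b)|\le\delta,\qquad \|A^{-1}SR-I\|\le\delta,\qquad \|\hat f-f\circ R^T\|\le\delta .$$

**Proof** See Appendix.

## 3. Main Results

**Assumption 1** $Ex_i^2=1$ and $Ex_i^{2d}\le M$ for all $i$.

**Assumption 2** $E\big(x_iP(x_1,\ldots,x_{i-1})\big)=0$ for every $i$ and every polynomial $P$ of degree less than $d$.

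Assumption 2 is all that we use of the martingale property. The two assumptions give $x$ mean $0$ and covariance $I$.

Write $\ell_v(\xi)=v\cdot\xi$, and let $\partial_v$ be the derivative along $v$. The *defect* of a unit vector $v$, for a form or system $f$, is
$$\operatorname{def}_f(v)=\big\|(\partial_vf)|_{v^\perp}\big\|=\min_q\|\partial_vf-\ell_vq\|.$$
The minimizing $q$ is the *cofactor* $\operatorname{cof}(f,v)$. We call $v$ an *axis* of $f$ if its defect is zero. In the language of Darboux [5], $v^\perp$ is then an invariant hyperplane of the gradient field.

For a moment system,
$$\partial_vf_k(\xi)=k\,E\big((v\cdot x)(\xi\cdot x)^{k-1}\big).$$
So $v$ is an axis exactly when $v\cdot x$ is orthogonal to all polynomials of degree less than $d$ in the projection of $x$ on $v^\perp$.

Let $Q$ be an orthogonal matrix, and let $W_i$ be the span of its first $i$ columns. We call $Q$ a *martingale basis* of $f$ if, for every $i$, its $i$th column is an axis of $f|_{W_i}$. For the moment system of $x$, this means that $Q^Tx$ satisfies Assumption 2. Let $\mathcal W$ be the set of all the spaces $W_i$ arising from martingale bases.

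**Assumption 3** The moment system $f$ of $x$ has *margin* $\Delta\in(0,1]$. That is, for every $W\in\mathcal W$ and every unit $v\in W$, some axis of $f|_W$ lies within distance $\operatorname{def}_{f|W}(v)/\Delta$ of $v$.

This replaces the condition on fourth moments in [7]. It does not require the axes to be unique or isolated.

**Theorem 1** *Suppose Assumptions 1–3 hold and $0<\varepsilon<1$. Given $M,\Delta,\varepsilon$ and $(nM/\Delta)^C\varepsilon^{-2}$ samples of $y=Ax+b$, a randomized algorithm runs in time polynomial in $n,M,1/\Delta,1/\varepsilon$ and outputs $B$ and $\hat b$. With probability at least $0.9$, some martingale basis $Q$ satisfies*
$$\|A^{-1}B-Q\|\le\varepsilon,\qquad |A^{-1}(\hat b-b)|\le\varepsilon .$$

The ambiguity $Q$ is inherent in Assumption 2. For example, both the sides and the diagonals of a square give martingale bases. If every martingale basis is a signed permutation matrix, we learn the columns of $A$ up to sign and order. If every one is diagonal, we learn their order too.

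The last case is the typical one. Call a monomial of degree between $3$ and $d$ *free* if its last variable has exponent at least $2$. Assumption 2 makes the other monomials of these degrees have mean zero. Hence $f$ is a linear function of the vector $\mu$ of free moments. The next result is a smoothed analysis in the sense of [14].

**Theorem 2** *Let $d\ge5$, $M\geq1$ and $0<\theta,\sigma<1$. Choose $\mu$ uniformly from any axis-parallel cube of side $\sigma$ whose points have all coordinates in $[-M,M]$. With probability at least $1-\theta$, the martingale bases of $f$ are exactly the diagonal $\pm1$ matrices, and $f$ has margin $\theta\sigma^2/(n^CM)$.*

**Corollary** *Let $d=5$ and $0<\theta<1$, and let $x$ be any martingale difference sequence satisfying Assumption 1. Its law can be randomly perturbed, by at most $\theta$ in total variation, to another such law (with $M+C$ in place of $M$). With probability at least $1-\theta$ the new law has margin $\theta^3/(n^CM)$ and only diagonal martingale bases. For such a law, Theorem 1 recovers the columns of $A$ in order, up to sign, in time polynomial in $n,M,1/\theta,1/\varepsilon$.*

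Theorem 1 rests on the following result, which assumes nothing about the structure of $f$.

**Theorem 3** *Given any system $f$ with $\|f\|\le1$ and any $0<\varepsilon<1/2$, a randomized algorithm outputs a list of subspaces in time polynomial in $n/\varepsilon$, such that:*

*(a) every unit vector in a listed subspace has defect at most $\varepsilon$;*

*(b) with probability at least $1-\varepsilon$, every unit vector of defect at most $(\varepsilon/n)^C$ lies within $\varepsilon$ of a listed subspace.*

**Removing one source**

The plan is to find an axis, pass to its orthogonal complement, and repeat. If we ignore errors, any axis will do.

**Lemma 2** *Let $Q$ be a martingale basis of $f$, and let $e$ be any axis of $f|_{W_m}$. Then some martingale basis has $m$th column $e$ and the same last $n-m$ columns as $Q$.*

**Proof** Call a subspace *closed* if each $\nabla f_k$ maps it into itself. An orthogonal matrix is a martingale basis exactly when all its spaces $W_i$ are closed. The space $W_m\cap e^\perp$ is closed, and so are intersections of closed spaces. Thus the spaces $W_i\cap e^\perp$, $0\le i\le m$, are closed. They are nested, and their dimensions rise from $0$ to $m-1$ in steps of at most one. Delete repetitions and append $W_m,\ldots,W_n$. □

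With errors, losing even a constant factor in each of $n$ rounds would be fatal. Such accumulation was controlled for independent sources and orthogonal tensors in [4, 1]. Here it is prevented by the axis condition itself. For a unit vector $v$ and $z\perp v$, let
$$O_{v,z}=\exp(zv^T-vz^T)$$
be the plane rotation that turns $v$ towards $z$ through the angle $|z|$.

**Lemma 3** *If $e$ is an axis of a system $g$ with $\|g\|\le1$, and $|z|\le1$, then*
$$\|(g\circ O_{e,z}-g)|_{e^\perp}\|\lesssim|z|^2 .$$

**Proof** On $e^\perp$, the rotation differs from $\xi\mapsto\xi-(z\cdot\xi)e$ by a linear map of norm $O(|z|^2)$. So the first order change in $g$ is $-\ell_z\,\partial_eg$, which vanishes on $e^\perp$. □

**The algorithm**

The input is a system $\hat f$ within $\delta$ of a system of margin $\Delta$. Let $K$ be a sufficiently large fixed power of $n$.

PEEL

**Step 0** Put $U=\mathbf R^n$ and $m=n$.

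**Step 1** Put $\hat g=\hat f|_U$ and $\eta=\Delta^2/(4K^3)$. Apply Theorem 3 to $\hat g$ with accuracy $\eta$. Let $v$ be a unit vector in any nonzero listed subspace.

**Step 2** While $\eta\ge4K\delta$, do the following. For $z\in U\cap v^\perp$ put
$$\Gamma(z)=\partial_v(\hat g\circ O_{v,z})\big|_{U\cap v^\perp}.$$
Minimize $\|\Gamma(0)+\Gamma'(0)z\|$ subject to $|z|\le K\eta/\Delta$. Replace $v$ by $O_{v,z}v$ and halve $\eta$.

**Step 3** Put $v_m=v$, replace $U$ by $U\cap v^\perp$, and decrease $m$ by one. If $m>0$, go to Step 1. Otherwise output $V=(v_1,\ldots,v_n)$.

For Theorem 3 it is enough to find the cofactor $q$ of an axis, because $\partial_vf=\ell_vq$ is then a linear equation in $v$. We need two operations. Given a unit vector $u$, write a form as $f=\sum_js^jh_j$, where $s=\ell_u$ and the $h_j$ are forms on $u^\perp$. Put
$$T_uf=\sum_{j\ge2}2\lfloor j/2\rfloor\, s^{j-2}h_j,\qquad 
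N_uf=\sum_j s^{\,j\bmod2}\,(s^2-|\xi|^2)^{\lfloor j/2\rfloor}h_j .$$
Thus $N_uf$ is the remainder of $f$ on division by $|\xi|^2$, as a polynomial in $s$.

The next procedure takes a form $f$ of degree $k$ and guesses a cofactor. Let $c_k=9^{2-k}$.

PROBE$_k(f,\delta)$

**Step 0** If $k=2$, return a uniform random number in $[-2,2]$.

**Step 1** Draw a standard Gaussian vector $w$. With $\lambda=1/(4k\sqrt n)$, put
$$p=\lambda^{-1}\,\mathrm{PROBE}_{k-1}(\lambda\,\partial_wf,\ \delta).$$

**Step 2** Form the linear map $D:a\mapsto\partial_a\partial_wf-\ell_ap$. Let $Y$ be spanned by right singular vectors for its three smallest singular values. (In dimension at most three, $Y$ is the whole space.) Draw a uniform unit vector $u\in Y$.

**Step 3** Return one of the following, each with probability $1/3$:

(i) $\operatorname{cof}(f,u)$;

(ii) $T_uf$;

(iii) $\operatorname{cof}(f,v')$, where $v'$ is a random member of an orthonormal eigenbasis of the Hessian of $N_uf$ at a fresh standard Gaussian point.

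**Remark 1:** PROBE succeeds with only inverse polynomial probability. This suffices, since we can repeat it and test the results.

**Remark 2:** Diagonalizing a Hessian at a random point is a known method for independent sources [9, 8]. In (iii), the operation $N_u$ turns a degenerate case of our problem into that setting.

## 4. Proof of Correctness of the Algorithm

**Finding the axes**

The first lemma is in the spirit of Wegner's estimate [15]. At a random point of a linear family of matrices, no derivative can couple an approximate right null vector strongly to an approximate left null vector. We write $\|\cdot\|_*$ for the sum of the singular values.

**Lemma 4** *Let the matrix $L(z)$ depend linearly on $z\in\mathbf R^m$, $m\le n$, with $\|L(z)\|_*\le\Lambda|z|$. Fix $\tau>0$. With probability at least $3/4$, a standard Gaussian $w$ has the following property. All unit vectors $a,h$ with $|L(w)a|\le\tau^2$ and $|L(w)^Th|\le\tau^2$ satisfy*
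$$|h^TL(z)a|\le\sqrt n\,(2n\Lambda+4)\,\tau|z|\qquad\text{for all }z.$$

**Proof** See Appendix.

For orthonormal $u,v$, take orthonormal coordinates $s=\ell_u$, $t=\ell_v$, $r=(r_1,r_2,\ldots)$, and put $\rho=s^2+t^2$. The operator $X=t\partial_s-s\partial_t$ generates the rotations of the $(u,v)$ plane.

The forms of a given degree split orthogonally into the spaces on which $X^2=-j^2$, for $j=0,1,\ldots$. We call $j$ the *frequency*. The forms of frequency $0$ are the polynomials in $\rho$ and $r$. Those of frequency $1$ are $sG+tH$ with $G,H$ of frequency $0$. Let $\Pi$ be the projection on the frequencies $j\ge2$.

**Lemma 5** *Let $v$ be an axis of a form $f$ of degree $k\ge3$. If $k$ is odd, assume $f(u)=0$. Suppose $\|\Pi\,\partial_zf\|\le\gamma$ for all unit $z\perp v$. Then there are forms $G,H$ of frequency $0$ and a number $\beta$ such that*
$$f=G+sH+\beta t^k+O^*(\gamma).$$

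**Proof** See Appendix.

We can now analyze PROBE.

**Lemma 6** *For $2\le k\le d$ there is a constant $C_k$ with the following property. Let $f^*$ be a form of degree $k$ with $\|f^*\|\le1$, and let $v$ be an axis of $f^*$ with cofactor $q^*$. If $\|f-f^*\|\le\delta\le n^{-C_k}$, then with probability at least $\delta^{C_k}$ the output $q$ of* PROBE$_k(f,\delta)$ *satisfies $\|q-q^*\|\le\delta^{c_k}$.*

**Proof** For $k=2$ the cofactor is a number in $[-2,2]$, and the claim is clear. Let $k\ge3$ and put $\eta=\delta^{c_{k-1}/2}$.

Each of $\operatorname{cof}(f,u)$, $T_uf$ and $N_uf$ is linear in $f$, with norm $\lesssim1$, and is equivariant under rotations of the pair $(f,u)$. So for $\|f\|\le2$ each is Lipschitz in $(f,u)$ with constant $\lesssim1$. We use this throughout.

Let $w^*$ be the projection of $w$ on $v^\perp$. For $a,z\in v^\perp$ define
$$X_a=\ell_v\partial_a-\ell_a\partial_v,\qquad L(z)a=X_a\,\partial_zf^* .$$
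Then $\|L(z)\|_*\lesssim|z|$. The variables $w^*$ and $w\cdot v$ are independent. So with probability at least $\delta/6$ we have all of the following:

- $|w\cdot v|\le\delta$;
- $|w^*|\le2\sqrt n$;
- $w^*$ has the property in Lemma 4 for $\tau^2=n^C\eta$, with $C$ large enough for the use below.

Fix such a $w$, and put $g^*=\partial_{w^*}f^*$ and $p^*=\partial_{w^*}q^*$. Since $w^*\perp v$, we have $\partial_vg^*=\ell_vp^*$. Also $\|\lambda g^*\|\le1$ and $\|\lambda\partial_wf-\lambda g^*\|\le\delta$. By induction, $\|p-p^*\|\lesssim\eta^2$ with probability at least $\delta^{C_{k-1}}$. Assume this. The map $D^*:a\mapsto\partial_ag^*-\ell_ap^*$ then satisfies
$$D^*v=0,\qquad\|D-D^*\|\lesssim\eta^2 .$$

*Case 1: the dimension is at most three, or the third smallest singular value of $D$ exceeds $\eta$.* Since $\|Dv\|\lesssim\eta^2$, the vector $v$ is within $O^*(\eta)$ of $Y$. With probability $\Omega(\eta^2)$ we have $|u-v|\lesssim\eta$. Choice (i) then has error $\lesssim\eta$.

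*Case 2: otherwise.* Now $\|D^*a\|\lesssim\eta$ for all unit $a\in Y$. The space $Y\cap v^\perp$ contains a unit circle. Choose $u^*$ on this circle, with $f^*(u^*)=0$ if $k$ is odd. This is possible because a continuous odd function on a circle has a zero. With probability $\Omega(\eta^2)$ we have $|u-u^*|\le\eta$. Assume this, and define $s,t,r,\rho,X,\Pi$ from the pair $u^*,v$.

We check the hypotheses of Lemma 4. First,
$$L(w^*)u^*=Xg^*=\ell_v\,D^*u^*=O^*(\eta).$$
Hence $g^*=g_0+O^*(\eta)$, where $g_0$ has frequency $0$. We have $X_{u^*}g_0=0$. For $a\perp u^*,v$, the form
$$X_ag_0=t\,(\partial_ag_0-2\ell_a\,\partial_\rho g_0)$$
has frequency $1$. So $\Pi L(w^*)a=O^*(\eta)$ for every unit $a\perp v$. Equivalently, $L(w^*)^Th=O^*(\eta)$ for every unit $h$ in the range of $\Pi$.

Lemma 4 now gives $\|\Pi X\partial_zf^*\|\lesssim\eta^{1/2}$ for all unit $z\perp v$. The operator $X$ commutes with $\Pi$ and does not decrease norms on its range. So $\|\Pi\partial_zf^*\|\lesssim\eta^{1/2}$, and Lemma 5 yields
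$$f^*=G+sH+\beta t^k+O^*(\eta^{1/2}).\tag{1}$$

Suppose first that $|\beta|\le\eta^{1/4}$. The operator $T_{u^*}$ sends $\rho^j$ to $2j\rho^{j-1}$, sends $s\rho^j$ to $2js\rho^{j-1}$, and annihilates $t^k$. Hence (1) gives
$$T_{u^*}f^*=2\partial_\rho G+2s\,\partial_\rho H+O^*(\eta^{1/2}).$$
Applying $\operatorname{cof}(\cdot,v)$ to (1) gives
$$q^*=2\partial_\rho G+2s\,\partial_\rho H+k\beta t^{k-2}+O^*(\eta^{1/2}).$$
So choice (ii) has error $\lesssim\eta^{1/4}$.

Suppose instead that $|\beta|>\eta^{1/4}$. In $G+sH$, the operator $N_{u^*}$ replaces $\rho$ by $-|r|^2$. It fixes $t^k$. Therefore
$$N_uf=F(s,r)+\beta t^k+O^*(\eta^{1/2})$$
for a form $F$ that does not involve $t$.

At a point $z$, the Hessian of $F+\beta t^k$ has the eigenvector $v$, with eigenvalue $k(k-1)\beta(z\cdot v)^{k-2}$. Its other eigenvalues depend only on the projection of $z$ on $v^\perp$. Condition on that projection, which has length at most $2\sqrt n$ with probability at least $3/4$. As $z\cdot v$ runs over $[1,2]$, the eigenvalue of $v$ moves monotonically at speed at least $6|\beta|$. So outside a subset of length $1/3$, it is at distance at least $|\beta|/n$ from all the others. We therefore have this gap with constant probability.

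By the Davis–Kahan theorem [6], a symmetric perturbation $E$ moves an eigenvector with gap $\kappa$ by $O(\|E\|/\kappa)$, up to sign. So one eigenvector of the Hessian of $N_uf$ is within $O^*(\eta^{1/4})$ of $\pm v$. It is picked with probability at least $1/n$. Since $v$ and $-v$ have the same cofactor, choice (iii) then has error $\lesssim\eta^{1/4}$.

In every case the error is $\lesssim\delta^{c_{k-1}/8}$ with probability at least $n^{-C}\delta^{1+C_{k-1}}\eta^2$. The lemma follows for $C_k$ large enough. □

**Proof of Theorem 3** Let $\delta=(\varepsilon/n)^C$ with $C$ large. In one trial, run PROBE$_k(f_k,\delta)$ independently for $k=3,\ldots,d$, obtaining a tuple $q$. List the span of those right singular vectors of the map $a\mapsto\partial_af-\ell_aq$ whose singular values are at most $\varepsilon$. Part (a) follows from the definition of the defect.

Let $\operatorname{def}_f(v)\le\delta$. In coordinates that include $\ell_v$, delete from $f$ the terms linear in $\ell_v$. The result $f^*$ has axis $v$, with $\|f^*\|\le1$ and $\|f-f^*\|\le\delta$. By Lemma 6, with probability at least $\delta^{C_3+\cdots+C_d}$ we have $\|\partial_vf-\ell_vq\|\lesssim\delta^{c_d}$. The distance from $v$ to the listed subspace is then $O^*(\delta^{c_d}/\varepsilon)$, which is at most $\varepsilon/2$.

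The set of all such $v$ has an $\varepsilon/2$-net of at most $(5/\varepsilon)^n$ of its own points. By a union bound, polynomially many trials succeed for the whole net with probability at least $1-\varepsilon$. □

**Finding the basis**

**Lemma 7** *Let $f$ be a system with $\|f\|\le1/2$ that has a martingale basis and margin $\Delta$. Suppose $\|\hat f-f\|\le\delta\le(\Delta/n)^C$, with $C$ large enough. With probability at least $0.95$, the output of* PEEL *satisfies $\|V-Q\|\lesssim\delta/\Delta$ for some martingale basis $Q$.*

**Proof** We show by downward induction on $m=\dim U$ that there are a martingale basis $Q$ and an orthogonal matrix $O$ with the following properties. The matrix $O$ sends the $i$th column of $Q$ to $v_i$ for all $i>m$. Moreover, with $W=W_m$,
$$\|O-I\|\lesssim(n-m)\,\delta/\Delta,\qquad \|(\hat f\circ O-f)|_W\|\le(2-m/n)\,\delta .\tag{2}$$
The implied constant will not depend on $m$. For $m=n$ take $O=I$. The case $m=0$ is the lemma.

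Assume (2). Then $U=OW$, and $\hat g$ is within $2\delta$ of $g=(f\circ O^T)|_U$, an isometric copy of $f|_W$. An axis of $g$ has defect $\lesssim\delta$ for $\hat g$. So Step 1 finds $v$ with $\operatorname{def}_{\hat g}(v)\le\eta$, except with probability $\eta\le1/(20n)$.

We claim that Step 2 preserves the inequality $\operatorname{def}_{\hat g}(v)\le\eta$. At the start of an iteration, $\operatorname{def}_g(v)\lesssim\eta$. By the margin, $g$ has an axis $O_{v,z^*}v$ with $|z^*|\le K\eta/\Delta$. Now
$$\|\Gamma(z)\|=\operatorname{def}_{\hat g}(O_{v,z}v),\qquad \Gamma(z)=\Gamma(0)+\Gamma'(0)z+O^*(|z|^2),$$
and $\|\Gamma(z^*)\|\lesssim\delta$. Comparing the minimizer with $z^*$, we see that the new defect is at most
$$K\big(\delta+(K\eta/\Delta)^2\big)\le\eta/4+\eta/4 .$$
This proves the claim.

At the end of Step 2, therefore, $\operatorname{def}_g(v_m)\lesssim\delta$. By the margin again, $O^Tv_m=O_{e,z}e$ for some axis $e$ of $f|_W$ and some $z\in W\cap e^\perp$ with $|z|\lesssim\delta/\Delta$. Use Lemma 2 to change $Q$ so that its $m$th column is $e$. Replace $O$ by $O\,O_{e,z}$. The rotation $O_{e,z}$ fixes the later columns, so the condition on columns and the first part of (2) persist.

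For the second part, write
$$\hat f\circ O\circ O_{e,z}-f=(\hat f\circ O-f)\circ O_{e,z}+(f\circ O_{e,z}-f)$$
and restrict to $W\cap e^\perp$. The rotation maps this space isometrically into $W$. So the first term has norm at most $(2-m/n)\delta$, with no extra factor. By Lemma 3, the second has norm $O^*(\delta^2/\Delta^2)$, which is at most $\delta/n$. □

**Proof of Theorem 1** Apply Lemma 1 with $\delta=\varepsilon(\Delta/(nM))^C$. Divide $\hat f$ and $f\circ R^T$ by $n^{C'}M$, for a constant $C'$ that makes the latter have norm at most $1/2$. This divides the error and the margin by the same factor. For $C$ large, Lemma 7 applies.

The martingale bases of $f\circ R^T$ are the matrices $RQ$, where $Q$ is a martingale basis of $f$. So PEEL returns $V$ with $\|R^TV-Q\|\le\varepsilon/2$. Output $\hat b$ and $B=SV$. Then $A^{-1}B=(A^{-1}SR)(R^TV)$ is within $\varepsilon$ of $Q$.

There are $n$ calls to Theorem 3 and $O(n\log(nM/\delta))$ least squares problems, so the time is polynomial. □

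**The margin of a typical martingale**

**Proof of Theorem 2** Fix $m$ with $2\le m\le n$, and let $g=f|_{\mathbf R^m}$. Up to sign, a unit vector of $\mathbf R^m$ is
$$v=e_m\cos\phi+z\sin\phi,\qquad 0\le\phi\le\pi/2,$$
with $z$ a unit vector of $\mathbf R^{m-1}$. For $\phi>0$ put
$$\Psi(\phi,z)=\frac1{\sin\phi}\;\partial_{e_m}\big(g\circ O_{e_m,\phi z}\big)\Big|_{\mathbf R^{m-1}} .$$
Then $\|\Psi\|=\operatorname{def}_g(v)/\sin\phi$. The numerator vanishes at $\phi=0$, and its first and second derivatives are $\lesssim M$. So $\Psi$ is Lipschitz in $(\phi,z)$ with constant $\lesssim M$.

Fix $(\phi,z)$ and regard $\Psi$ as a linear function of $\mu$. Let $a=e_m\sin\phi-z\cos\phi$. Then $a\perp v$, and $\xi_m=\ell_a\sin\phi$ on $v^\perp$. For a form $P$ of degree $1$ or $2$ on $\mathbf R^m\cap v^\perp$, extended to be constant along $v$, put
$$h=\xi_m^2\,(\ell_a\cos\phi+\ell_v\sin\phi)\,P .$$
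This form has degree $4$ or $5$, and all its monomials are free. Differentiating gives
$$(\partial_vh)|_{v^\perp}=\sin\phi\,(1+\cos^2\phi)\,\ell_a^2P .$$
So adding $h$ to $g$ changes $\Psi$ by at least $n^{-C}\|h\|$. The two degrees contribute orthogonally, and together they give a space of dimension
$$(m-1)+\binom m2\ \ge\ j:=2(m-1).$$
Thus the map $\mu\mapsto\Psi$ has $j$ singular values of size at least $n^{-C}$.

Let $Z$ be the matrix whose rows are the corresponding $j$ right singular vectors, and let $0<\gamma<1$. If $\|\Psi\|\le2\gamma$, then $|Z\mu|\lesssim\gamma$. The rows of $Z$ are orthonormal and it has at most $n^C$ columns. By the Cauchy–Binet formula, it has a $j\times j$ minor of absolute value at least $n^{-Cj}$. Conditioning on the coordinates of $\mu$ outside this minor gives
$$\Pr\big(\|\Psi(\phi,z)\|\le2\gamma\big)\le(n^C\gamma/\sigma)^{2(m-1)} .$$

Take a net of the pairs $(\phi,z)$ fine enough to approximate $\Psi$ within $\gamma$. It needs at most $(n^CM/\gamma)^{m-1}$ points. Hence
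$$\Pr\big(\inf\|\Psi\|<\gamma\big)\le(n^CM\gamma/\sigma^2)^{m-1}.$$
This is at most $\theta/n$ for $\gamma=\theta\sigma^2/(n^{C+1}M)$.

So with probability at least $1-\theta$, for all $m$ and all $v$ as above,
$$\operatorname{def}_g(v)\ge\gamma\sin\phi\ge\frac{\gamma}{\sqrt2}\,|v-e_m| .$$
In particular, $\pm e_m$ are the only axes of $f|_{\mathbf R^m}$. By downward induction, every martingale basis is diagonal and $\mathcal W$ consists of the spaces $\mathbf R^m$. The last inequality is then the required margin. □

The Corollary is proved in the Appendix.

## 5. Open Problems, Conclusion

Theorem 3 needs no margin, but Theorem 1 does. Can one always find, in polynomial time, a basis in which the martingale identities of order $d$ hold approximately? Lemma 2 shows that an exact axis is never a wrong choice. We have no such statement for an approximate axis that is far from every exact one.

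It would also be useful to have Theorem 2 with $d=4$, and to replace the guessing in PROBE by a procedure with a small exponent. Finally, one could let $E(x_i\mid x_1,\ldots,x_{i-1})$ be an unknown polynomial of bounded degree. Lemma 3 fails in that model, so another way of controlling the errors would be needed.

## Appendix

**Proof of Lemma 1** Let $\hat b$ be the empirical mean of $y$, and let $S$ be the positive square root of its empirical covariance. Let $\hat f$ be the empirical moment system of $S^{-1}(y-\hat b)$.

Write $\bar x$ and $\Sigma$ for the empirical mean and covariance of the hidden samples of $x$. Since $S^2=A\Sigma A^T$, the matrix $R=S^{-1}A\Sigma^{1/2}$ is orthogonal. Moreover,
$$A^{-1}(\hat b-b)=\bar x,\qquad A^{-1}SR=\Sigma^{1/2},\qquad S^{-1}(y-\hat b)=R\,\Sigma^{-1/2}(x-\bar x).$$

By Hölder's inequality, each monomial in $x$ of degree at most $d$ has second moment at most $M$. Put $\delta'=\delta/(n^{C'}M)$. By Chebyshev's inequality, with probability $0.95$ the empirical means of all these monomials are accurate to $\delta'$. Then $\bar x$ and $\Sigma-I$ are $O^*(\delta')$; in particular $\Sigma$ is nonsingular. Replacing $x$ by $\Sigma^{-1/2}(x-\bar x)$ changes the empirical moments by $O^*(M\delta')$. Take $C'$ large enough. □

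**Proof of Lemma 4** The function $\psi(w)=\|L(w)\|_*$ is convex and $\Lambda$-Lipschitz. So the second differences
$$d_i(w)=\psi(w+\tau e_i)+\psi(w-\tau e_i)-2\psi(w)$$
are nonnegative. By Gaussian integration by parts, the second derivative of $t\mapsto E\psi(w+te_i)$ is $E\big(w_i\,\partial_i\psi(w+te_i)\big)$, which is at most $\Lambda$. Hence $Ed_i\le\Lambda\tau^2$. By Markov's inequality, $\sum_id_i(w)\le4n\Lambda\tau^2$ with probability at least $3/4$.

Fix such a $w$, and let $a,h$ be as in the statement. Put $L_0=(I-hh^T)L(w)(I-aa^T)$. Then $\|L(w)-L_0\|_*\le2\tau^2$.

Let $J$ be the partial isometry in the polar decomposition of $L_0$. It satisfies $\langle J,L_0\rangle=\|L_0\|_*$, $Ja=0$ and $J^Th=0$. So $J\pm ha^T$ has operator norm $1$, and
$$\psi(w\pm\tau e_i)\ge\big\langle J\pm ha^T,\ L_0\pm\tau L(e_i)\big\rangle-2\tau^2 .$$
Add the two inequalities and use $\|L_0\|_*\ge\psi(w)-2\tau^2$. This gives
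$$d_i(w)\ge2\tau\,h^TL(e_i)a-8\tau^2 .$$
The same holds for $-h$. Hence $|h^TL(e_i)a|\le(2n\Lambda+4)\tau$ for every $i$, and the lemma follows by linearity. □

**Proof of Lemma 5** Write $f=\sum_\alpha r^\alpha\varphi_\alpha(s,t)$. Since $v$ is an axis, no $\varphi_\alpha$ has a term linear in $t$. The projection $\Pi$ acts on each binary form $\varphi_\alpha$ separately.

Let $\varphi$ be any binary form of degree $j$ that has no term linear in $t$ and satisfies $\Pi\varphi=O^*(\gamma)$. We claim that, for some number $c$,
$$\varphi=\begin{cases}c\,\rho^{j/2}+O^*(\gamma)& j\text{ even},\\ c\,s\,\rho^{(j-1)/2}+O^*(\gamma)& j\text{ odd}.\end{cases}\tag{3}$$
Indeed, the part of $\varphi$ of frequency at most $1$ is $c\rho^{j/2}$ or $(cs+c't)\rho^{(j-1)/2}$. In the second case, the coefficient of $s^{j-1}t$ shows that $c'=O^*(\gamma)$.

If $\alpha\ne0$, choose $i$ with $\alpha_i>0$ and differentiate $f$ with respect to $r_i$. The coefficient of $r^{\alpha-e_i}$ in the derivative is $\alpha_i\varphi_\alpha$. So the hypothesis gives $\Pi\varphi_\alpha=O^*(\gamma)$, and (3) applies to $\varphi_\alpha$.

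For $\alpha=0$, take $z=u$. Then (3) applies to $\partial_s\varphi_0$.

- If $k$ is even, integration in $s$ gives $\varphi_0=(c/k)\rho^{k/2}+\beta t^k+O^*(\gamma)$.
- If $k$ is odd, then $\partial_s\varphi_0(1,0)=kf(u)=0$. So $c=O^*(\gamma)$, and $\varphi_0=\beta t^k+O^*(\gamma)$.

Summing over $\alpha$ proves the lemma. □

**Proof of the Corollary** Let $H_0,\ldots,H_d$ be the monic Hermite polynomials, and let $\zeta$ be a standard normal variable. For $1\le j\le d$, choose a bounded function $\psi_j$ such that, for $0\le i\le d$, the expectation $E\psi_j(\zeta)H_i(\zeta)$ is $1$ if $i=j$ and $0$ otherwise. A suitable polynomial cut off outside $[-1,1]$ will do.

Multiply the standard Gaussian density on $\mathbf R^n$ by
$$1+\sum_{\alpha\text{ free}}c_\alpha\prod_{i:\alpha_i>0}\psi_{\alpha_i}(x_i).$$
If all $|c_\alpha|\le n^{-C}$, this factor lies in $[0,2]$, and we obtain a probability law $\nu_c$.

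This is the law of a martingale difference sequence. To see this, take a term $\alpha$ whose last variable is $x_j$, and integrate it against $x_iF(x_1,\ldots,x_{i-1})$ with $F$ bounded. The result is zero:

- for $i>j$, because $E\zeta=0$;
- for $i=j$, because $\alpha_j\ge2$;
- for $i<j$, because $E\psi_{\alpha_j}(\zeta)=0$.

Under $\nu_c$, the Hermite moment $E\prod_iH_{\alpha_i}(x_i)$ equals $c_\alpha$ for free $\alpha$, and equals $0$ for every other $\alpha$ with $1\le|\alpha|\le d$. So the variances are $1$. Also, $c$ and the change in the free moments are related by an invertible triangular map whose inverse has norm $\lesssim1$. Thus the laws $\nu_c$ realize every vector of free moments in a cube of side $n^{-C}$ about that of the Gaussian.

Choose a uniform point of this cube, and mix the corresponding $\nu_c$, with weight $\theta$, into the law of $x$. Mixing preserves the martingale property and the unit variances. It moves the law by at most $\theta$ and increases $M$ by at most a constant. The free moments of the mixture are uniform in a cube of side $\theta n^{-C}$. Now apply Theorem 2. □
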